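\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,parskip,natbib,hyperref}
\usepackage[a4paper, margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Barron Spaces Contain Kernel Spaces beyond All Random Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Barron space of a neural network is the union of its random feature spaces, each of which is a Reproducing Kernel Hilbert space (RKHS). We ask whether every RKHS inside a Barron space lies in a single member of this union. If so, learning the features would offer no advantage in norm on any class of targets described by a kernel. For ReLU networks without biases on the sphere, this follows from Grothendieck's theorem. We prove that it becomes false once biases are allowed, on every curved data manifold of dimension at least two. There, the Barron space contains an RKHS which no fixed distribution of features can represent, even with features of arbitrary depth. On $n$ well-spread data points, the largest advantage of learned over fixed features is of order $\sqrt{\log n}$, up to a factor $\log\log n$. With a second hidden layer the advantage becomes a power of $n$, and it also occurs on flat domains. The proofs use the duality between weights and data, together with Riesz products of neurons whose cross terms are invisible on the data.
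\end{abstract}

\section{Introduction}
A neural network chooses its features after seeing the target, whereas a random feature model fixes them beforehand. In function space this difference takes a simple form. Every probability measure $\pi$ on the weights defines a Reproducing Kernel Hilbert space (RKHS) $\LL^2(\pi)$, and the Barron space is the union of these spaces \citep{ema2022}. \citet{spek2022} extended this description to all integral Reproducing Kernel Banach spaces (RKBS) and to the spaces $\LL^p(\pi)$ for every $p$. They also described the predual in terms of dual networks, which are functions of the weights parameterised by data.

The union formula allows a different $\pi$ for each target. This freedom is known to matter for classes such as the set of all single neurons, because no linear method approximates such a class well. That explanation says nothing about the unit ball of an RKHS, on which linear methods are at their best. So suppose that neural networks represent every function of some RKHS $\HH$. Is there then one distribution of features which represents all of $\HH$? In other words, do the random feature spaces account for all kernel methods inside a Barron space?

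In this paper, we show that they do not. Let the data lie on a curved manifold of dimension at least two, for instance the unit sphere in $\R^3$. Then the ReLU Barron space contains an RKHS which is contained in no $\LL^p(\pi)$ with $p>1$. This remains true if $\pi$ may draw its features from networks of any depth. For networks with two or more hidden layers, the same conclusion holds on every set that contains a piece of a surface, including the cube.

We also quantify the effect. Let $\Gamma_L(Y)$ be the largest factor by which learned features beat the best fixed distribution of features, in terms of norm, on the unit ball of an RKHS. Here $L$ is the number of hidden layers and $Y$ is the data set. For $n$ well-spread points on a curved manifold we obtain
\begin{equation}\label{eq:intro}
c\,\frac{\sqrt{\log n}}{\log\log n}\leq \Gamma_1(Y)\leq C\sqrt{\log n},\qquad\qquad \Gamma_L(Y)\geq n^{c}\quad (L\geq 2).
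\end{equation}
Hence feature learning helps on kernel classes by a logarithmic factor for shallow networks and by a polynomial factor for deep ones.

The reason is a geometric property which is unexpected for a norm defined by total variation. For every $m$, we find $m$ functions of Barron norm about one, all of whose signed sums also have Barron norm about one. A single population of neurons represents them simultaneously, and the interference between them occurs away from the data. As a by-product, the Barron space of a curved manifold contains every finite-dimensional normed space, with uniformly bounded distortion.

\subsection{Research Context}
Barron spaces go back to \citet{barron1993}, and were developed by \citet{bach2017} and \citet{ema2022}. \citet{bartolucci2023} treated them as RKBS. Their deep counterparts are the generalised Barron spaces of \citet{ew2020}, which have been revisited by \citet{heeringa2025} and \citet{nakhleh2026}. On the whole of $\R^d$, the shallow norm is essentially the total variation of a linear transform of the function \citep{ongie2020,parhi2021}. Our results exclude any such formula on curved manifolds.

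Separations between networks and random features were proved by \citet{barron1993}, \citet{yehudai2019} and \citet{ew2021}, among others. They concern single neurons or whole Barron balls, and they exploit that these classes are far from every linear space of moderate dimension. \citet{chen2023} developed a duality between approximation and estimation for the spaces $\LL^p(\pi)$ and their union. The closest work in spirit is that of \citet{scholpple2023}, who used Hilbert space factorisation and summing operators to decide which function spaces can be embedded in an RKHS. We study the RKHSs that lie \emph{inside} a network space. To our knowledge, this question has not been answered before.

In the language of Banach space theory, we ask whether every operator from the space of dual networks to a Hilbert space is $2$-summing. Spaces with this property are called Hilbert--Schmidt spaces \citep{jarchow1982}. The standard examples are the spaces $C(\Omega)$ and, by a theorem of \citet{bourgain1984}, the disc algebra. Several of our tools are classical: Pietsch's domination theorem \citep{djt1995}, averages of randomly rotated norms \citep{blm1988}, and Riesz products as they are used for Sidon sets \citep{rudin1960}. We also use that depth does not increase the second-order variation along a curve. For lines, a sharper version of this is due to \citet{nakhleh2026}. The main new step is the use of curvature to remove the cross terms of a Riesz product.

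\subsection{Overview}
Section~\ref{sec:spaces} defines the spaces and the gap $\Gamma_L$, and proves the upper bounds. Section~\ref{sec:dual} reduces the lower bounds to the construction of certain systems of networks and dual networks. Section~\ref{sec:shallow} carries out this construction for shallow networks on curved data, and Section~\ref{sec:deep} does so for deep networks. The main results are Theorems~\ref{thm:shallow} and~\ref{thm:deep}.

\subsection{Notation}
The data set $X\subset\R^d$ is compact and lies in the interior of a fixed closed ball $B$. We write $\sigma(t)=\max\{t,0\}$, and $|\cdot|$ for the Euclidean norm. For a compact metric space $\Omega$, the signed Radon measures with the total variation norm are denoted by $\M(\Omega)$ and the probability measures by $\PP(\Omega)$. The Hausdorff distance is $d_H$, and $\hat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$. A norm is infinite on functions outside its space.

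The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend on $X$, $B$ and fixed auxiliary functions, but never on the depth or on the size parameter $m$.

\section{Integral RKBS and Random Feature Spaces}\label{sec:spaces}
This section recalls the framework of \citet{spek2022} and phrases our question as the exchange of a supremum and an infimum.

\subsection{Shallow and Generalised Barron Spaces}
Let $\Omega$ be a compact metric space and $\varphi\in C(X\times\Omega)$. For $\mu\in\M(\Omega)$ and $\rho\in\M(X)$, put
\[
(A\mu)(x)=\int_\Omega\varphi(x,w)\,d\mu(w),\qquad (A^*\rho)(w)=\int_X\varphi(x,w)\,d\rho(x).
\]
The integral RKBS $\F=\F(X,\Omega)$ is the range of $A$, with norm $\|f\|_\F=\inf\{\|\mu\|:A\mu=f\}$. The space of dual networks $\G$ is the range of $A^*$, with the supremum norm. By Fubini's theorem, for $f=A\mu$ and $g=A^*\rho$ the pairing
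\begin{equation}\label{eq:pairing}
\langle f,g\rangle=\int_X f\,d\rho=\int_\Omega g\,d\mu
\end{equation}
is well defined and satisfies $|\langle f,g\rangle|\leq\|f\|_\F\|g\|_\infty$.

For $\pi\in\PP(\Omega)$ and $1\leq p<\infty$, the random feature space $\LL^p(\pi)$ has the norm
\[
\|f\|_{\LL^p(\pi)}=\inf\{\|a\|_{L^p(\pi)}: f=A(a\,d\pi)\}.
\]
The union theorem \citep[Corollary 13]{spek2022} states that
\begin{equation}\label{eq:union}
\|f\|_\F=\inf_{\pi\in\PP(\Omega)}\|f\|_{\LL^p(\pi)}.
\end{equation}
One inequality is H\"older's, and the other follows from the choice $\pi=|\mu|/\|\mu\|$.

For ReLU networks, let $\Omega_1\subset C(B)$ consist of the functions $x\mapsto v\cdot x+b$ with $\|v\|_1+|b|\leq1$. Let $\Omega_{L+1}$ be the closed absolutely convex hull of $\{\sigma\circ w:w\in\Omega_L\}$. All these functions are $1$-Lipschitz and uniformly bounded, so each $\Omega_L$ is compact. We take $\varphi(x,w)=\sigma(w(x))$ and write $\F_L(X)=\F(X,\Omega_L)$. Then $\F_1(X)$ is the Barron space, and $\F_L(X)$ is the generalised Barron space with $L$ hidden layers. Its unit ball consists of the restrictions to $X$ of the elements of $\Omega_{L+1}$. Since $\sigma\circ\sigma=\sigma$, we have $\|f\|_{\F_{L+1}(X)}\leq\|f\|_{\F_L(X)}$.

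We will need the following standard estimate for Schwartz functions $f$:
\begin{equation}\label{eq:smooth}
\|f\|_{\F_1(B)}\leq C\int(1+|\xi|)^2|\hat f(\xi)|\,d\xi\leq C\sum_{|\alpha|\leq d+3}\|\partial^\alpha f\|_{L^1(\R^d)}.
\end{equation}
It follows from Fourier inversion, because Taylor's formula with integral remainder represents $\cos(\xi\cdot x+\theta)$ on $B$ with norm at most $C(1+|\xi|)^2$.

\subsection{The Adaptivity Gap}
Let $\HH$ be an RKHS of functions on $X$. By the closed graph theorem, any inclusion of $\HH$ in $\F$ or in $\LL^p(\pi)$ is bounded. We compare the norms of these inclusions.

\begin{definition}
The adaptive cost and the fixed-feature cost of $\HH$ are
\begin{equation}
N_{\mathrm{ad}}(\HH)=\sup_{\|h\|_\HH\leq1}\ \inf_{\pi\in\PP(\Omega)}\|h\|_{\LL^p(\pi)},\qquad
N_p(\HH)=\inf_{\pi\in\PP(\Omega)}\ \sup_{\|h\|_\HH\leq1}\|h\|_{\LL^p(\pi)}.
\end{equation}
The adaptivity gap is $\Gamma(X,\Omega)=\sup\{N_2(\HH):N_{\mathrm{ad}}(\HH)\leq1\}$. We write $\Gamma_L(X)=\Gamma(X,\Omega_L)$.
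\end{definition}

By \eqref{eq:union}, $N_{\mathrm{ad}}(\HH)$ is the norm of the inclusion $\HH\subseteq\F$, whatever the value of $p$. In $N_p(\HH)$, the distribution of the features may be optimised for the kernel and for the data set. It only has to be chosen before the target.

\begin{remark}\label{rem:p1}
For $p=1$ there is no obstruction: every separable subspace $E\subseteq\F$ lies in a single $\LL^1(\pi)$. Indeed, represent a dense sequence $(f_r)$ in the unit ball of $E$ by measures of norm at most $2$, and let $\pi$ dominate all of them. By successive approximation, every element of the ball is a series $\sum_{n\geq0}2^{-n}f_{r_n}$, and so it has a representing measure which is absolutely continuous with respect to $\pi$.
\end{remark}

\subsection{Upper Bounds by Duality}
We use two classical results \citep[Chapters 2 and 3]{djt1995}. Suppose that a linear map $T$ from a subspace of $C(\Omega)$ to a Hilbert space satisfies
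\begin{equation}\label{eq:summing}
\sum_i\|Tg_i\|^2\leq M^2\sup_{w\in\Omega}\sum_i g_i(w)^2
\end{equation}
for all finite families $(g_i)$ in the subspace. Pietsch's theorem then gives a $\pi\in\PP(\Omega)$ with $\|Tg\|\leq M\|g\|_{L^2(\pi)}$. The little Grothendieck theorem states that a bounded $T$ defined on all of $C(\Omega)$ satisfies \eqref{eq:summing}, with $M$ an absolute multiple of $\|T\|$.

\begin{theorem}\label{thm:upper}
(i) If $X=\Omega=S^{d-1}$ and $\varphi(x,w)=\sigma(w\cdot x)$, then $\Gamma(X,\Omega)<\infty$. In particular, every RKHS contained in $\F(X,\Omega)$ is contained in some $\LL^2(\pi)$.

(ii) If $Y\subset B$ has $n$ points, then $\Gamma_1(Y)\leq C_0\sqrt{d\log(n+d)}$, where $C_0$ is an absolute constant.
\end{theorem}
\textit{Proof.} Let $N_{\mathrm{ad}}(\HH)\leq1$. The relation $\langle Tg,h\rangle_\HH=\langle h,g\rangle$ defines a contraction $T:\G\to\HH$. If \eqref{eq:summing} holds, then Pietsch's theorem gives $|\langle h,g\rangle|\leq M\|h\|_\HH\|g\|_{L^2(\pi)}$. Hence $\langle h,g\rangle=\int ag\,d\pi$ for some $a$ with $\|a\|_{L^2(\pi)}\leq M\|h\|_\HH$. Taking $g=A^*\delta_x$ shows that $h=A(a\,d\pi)$, so $N_2(\HH)\leq M$.

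(i) The space $\G$ contains the functions $|w\cdot x|$ and $w\cdot x$ of $w$. The former span a dense subspace of the even continuous functions, because the cosine transform is injective on even measures \citep{groemer1996}. So the closure of $\G$ is the sum of the even continuous functions and the linear functions. This subspace is complemented in $C(\Omega)$. Therefore $T$ extends to $C(\Omega)$ with a norm bounded in terms of $d$, and the little Grothendieck theorem applies.

(ii) The $n$ hyperplanes $\{v\cdot x+b=0\}$ with $x\in Y$, together with the $d+1$ coordinate hyperplanes, divide $\R^{d+1}$ into pointed cones. On each cone, $\|v\|_1+|b|$ and all dual networks are linear. So there is a set $V\subset\Omega_1$ of at most $2(n+d+1)^d$ points, one on each extreme ray, such that $\|g\|_\infty=\max_V|g|$ for all $g\in\G$. If $\sum_ig_i^2\leq1$ and the $\gamma_i$ are independent standard Gaussians, then
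\[
\sum_i\|Tg_i\|^2=\E\Big\|T\sum_i\gamma_ig_i\Big\|^2\leq\E\max_{w\in V}\Big|\sum_i\gamma_ig_i(w)\Big|^2.
\]
The right-hand side involves $|V|$ Gaussians of variance at most one, so it is at most an absolute multiple of $\log(2|V|)$. \qed

\section{Lower Bounds through Dual Networks}\label{sec:dual}
A lower bound has to hold for every distribution of features at once. We obtain such bounds by testing against a Gaussian family of dual networks.

\subsection{Block Systems}
\begin{definition}
Let $Y\subseteq B$ be compact. A block system on $Y$ of size $m\geq2$, depth $L$ and constant $M\geq1$ consists of functions $f_{ij}\in\F_L(Y)$ and measures $\rho_{ij}\in\M(Y)$, where $1\leq i,j\leq m$, such that for all real coefficients $c_{ij}$
\begin{align}
\Big\|\sum_{i,j}c_{ij}f_{ij}\Big\|_{\F_L(Y)}&\leq M\max_i\sum_j|c_{ij}|,\tag{B1}\label{B1}\\
\Big\|\sum_{i,j}c_{ij}A^*\rho_{ij}\Big\|_{C(\Omega_{L'})}&\leq M\sum_i\max_j|c_{ij}|\qquad\text{for every }L'\geq1,\tag{B2}\label{B2}\\
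\int f_{ij}\,d\rho_{ij}\geq\frac1M,\quad&\text{and}\quad\int f_{ij}\,d\rho_{i'j'}=0\ \text{ whenever }i\neq i'.\tag{B3}\label{B3}
\end{align}
\end{definition}

The essential condition is \eqref{B1}. It says that one function from each of the $m$ blocks can be represented at the price of a single function.

\begin{lemma}\label{lem:rotations}
There are orthogonal $m\times m$ matrices $U_1,\dots,U_m$ such that
\[
\frac1m\sum_{i=1}^m\|U_ia\|_\infty\leq\eta|a|\quad\text{for all }a\in\R^m,\qquad\text{where }\eta=C\sqrt{\frac{\log m}{m}}.
\]
\end{lemma}
\textit{Proof.} Choose the $U_i$ independently according to Haar measure, and fix a unit vector $a$. Each $\|U_ia\|_\infty$ has mean at most $C\sqrt{\log m/m}$. By concentration on the sphere, its deviation from the mean is subgaussian with parameter $C/\sqrt m$. So the average exceeds its mean by $t$ with probability at most $e^{-cm^2t^2}$. For $t$ a large multiple of $m^{-1/2}$, this is smaller than $5^{-m}$. Hence some choice of matrices satisfies the bound on a $\frac12$-net of the sphere. As the left-hand side is a norm, the bound extends to the sphere with a factor $2$. \qed

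\begin{theorem}\label{thm:block}
Suppose that $Y$ carries a block system of size $m$, depth $L$ and constant $M$. Then there is a finite-dimensional RKHS $\HH_m$ whose unit ball lies in the unit ball of $\F_L(Y)$, and such that
\begin{equation}\label{eq:blockbound}
\sup_{\|h\|_{\HH_m}\leq1}\|h\|_{\LL^p(\pi)}\geq\frac{c}{M^3\sqrt q}\sqrt{\frac{m}{\log m}}
\end{equation}
for all $L'\geq1$, $\pi\in\PP(\Omega_{L'})$ and $1<p\leq2$, where $\frac1p+\frac1q=1$.
\end{theorem}
\textit{Proof.} With the matrices of Lemma~\ref{lem:rotations}, define for $a\in\R^m$
\[
h_a=\frac1{M\sqrt m}\sum_{i,j}(U_ia)_jf_{ij},\qquad g_a=\frac1{Mm\eta}\sum_{i,j}(U_ia)_jA^*\rho_{ij}.
\]
Since $\|U_ia\|_1\leq\sqrt m|a|$, \eqref{B1} gives $\|h_a\|_{\F_L(Y)}\leq|a|$. Lemma~\ref{lem:rotations} and \eqref{B2} give $|g_a(w)|\leq|a|$ for all $w\in\Omega_{L'}$. Let $\HH_m=\{h_a:a\in\R^m\}$, with the quotient norm inherited from $\R^m$.

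Now let $a$ be a standard Gaussian vector. For each $i$, the coordinates of $U_ia$ are uncorrelated and have variance one. Hence \eqref{B3} yields
\[
\E\langle h_a,g_a\rangle=\frac1{M^2m^{3/2}\eta}\sum_{i,j}\int f_{ij}\,d\rho_{ij}\geq\frac{\sqrt m}{M^3\eta}.
\]
Let $N$ be the left-hand side of \eqref{eq:blockbound}, which we may assume to be finite. By \eqref{eq:pairing} and H\"older's inequality, $\langle h_a,g_a\rangle\leq N|a|\,\|g_a\|_{L^q(\pi)}$. For fixed $w$, the variable $g_a(w)$ is a centred Gaussian of variance at most one. As $q\geq2$,
\[
\E\langle h_a,g_a\rangle\leq N(\E|a|^2)^{1/2}\Big(\int\E|g_a(w)|^q\,d\pi(w)\Big)^{1/q}\leq N\sqrt m\sqrt q.
\]
Comparing the two estimates proves \eqref{eq:blockbound}. \qed

\begin{corollary}\label{cor:infinite}
Suppose that $X$ carries block systems of depth $L$, of arbitrarily large size and with a common constant. Then:

(i) There is an RKHS $\HH\subseteq\F_L(X)$ with a continuous kernel, such that $\HH\not\subseteq\LL^p(\pi)$ for all $p>1$, $L'\geq1$ and $\pi\in\PP(\Omega_{L'})$.

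(ii) Every finite-dimensional normed space embeds in $\F_L(X)$, with uniformly bounded distortion.
\end{corollary}
\textit{Proof.} (i) Choose sizes $m_r$ with $\sqrt{m_r/\log m_r}\geq4^r$. Let $\HH$ consist of the sums $\sum_{r\geq1}2^{-r}h_r$ with $\sum_r\|h_r\|_{\HH_{m_r}}^2<\infty$, with the quotient norm. By the Cauchy--Schwarz inequality, these sums converge in $\F_L(X)$. The kernels $K_r$ of the spaces $\HH_{m_r}$ are continuous and uniformly bounded, so the kernel $\sum_r4^{-r}K_r$ of $\HH$ is continuous.

Suppose that $\HH\subseteq\LL^p(\pi)$. These spaces decrease with $p$, so we may assume that $p\leq2$. The unit ball of $\HH$ contains $2^{-r}$ times the unit ball of $\HH_{m_r}$. By \eqref{eq:blockbound}, the inclusion has norm at least $c\,2^rM^{-3}q^{-1/2}$ for every $r$. This contradicts the closed graph theorem.

(ii) By \eqref{B1}, and by testing against each $\rho_{i1}$,
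\[
M^{-2}\|a\|_\infty\leq\Big\|\sum_ia_if_{i1}\Big\|_{\F_L(X)}\leq M\|a\|_\infty.
\]
Every finite-dimensional normed space embeds with distortion at most $2$ in $\ell_\infty^m$ for all large $m$. \qed

\subsection{Dual Networks on Curves}\label{sec:curves}
Assume that $X$ contains a two-dimensional $C^2$ submanifold. Locally it is a graph over its tangent plane. So, in suitable orthonormal coordinates and for some $s_0>0$, the set $X$ contains curves
\[
\gamma_s:[-s_0,s_0]\to X,\qquad 0\leq s\leq s_0,
\]
such that the first two coordinates of $\gamma_s(z)$ are $(s,z)$. Their first and second derivatives are uniformly bounded. Given $m$, we put $s_i=s_0i/m$ and abbreviate $\gamma_{s_i}$ to $\gamma_i$, for $1\leq i\leq m$.

The data measures of block $i$ will be placed on $\gamma_i$. Let $P$ be a Lipschitz function with compact support in $(-s_0,s_0)$ whose second derivative is a finite measure. Let $\rho_i[P]$ be the push-forward of $P''$ under $\gamma_i$. Integration by parts gives
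\begin{equation}\label{eq:parts}
\int f\,d\rho_i[P]=\int P\,d(f\circ\gamma_i)''
\end{equation}
whenever $f$ is continuous and $(f\circ\gamma_i)''$ is a finite measure.

\begin{lemma}\label{lem:curves}
For every $L\geq1$ we have $\|A^*\rho_i[P]\|_{C(\Omega_L)}\leq C\|P\|_\infty$.
\end{lemma}
\textit{Proof.} Let $D$ be the set of differences $a_1-a_2$ of two convex $\Lambda$-Lipschitz functions on $[-s_0,s_0]$. It is absolutely convex, and it is closed under uniform limits by the Arzel\`a--Ascoli theorem. It is also stable under $\sigma$, since $\sigma(a_1-a_2)=\max\{a_1,a_2\}-a_2$. For $w\in\Omega_1$, the first two derivatives of $w\circ\gamma_i$ are uniformly bounded. Adding and subtracting a multiple of $z^2$ shows that $w\circ\gamma_i\in D$ for some fixed $\Lambda$. By induction, $\sigma\circ w\circ\gamma_i\in D$ for all $L$ and $w\in\Omega_L$. The second derivative of an element of $D$ has total variation at most $4\Lambda$, and we conclude by \eqref{eq:parts}. \qed

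To treat samples and noisy data, we move these measures to a nearby compact set $Y\subseteq B$ with $d_H(X,Y)\leq\varepsilon$. Choose a Borel map $X\to Y$ which moves no point by more than $\varepsilon$, and let $\tilde\rho\in\M(Y)$ be the push-forward of $\rho\in\M(X)$. For Lipschitz $f$ on $B$,
\begin{equation}\label{eq:move}
\Big|\int f\,d\tilde\rho-\int f\,d\rho\Big|\leq\varepsilon\,\mathrm{Lip}(f)\,\|\rho\|.
\end{equation}
In particular, $\|A^*\tilde\rho-A^*\rho\|_{C(\Omega_L)}\leq\varepsilon\|\rho\|$ for every $L$.

\section{Shallow Networks on Curved Data}\label{sec:shallow}
We now come to the main result. Its hypothesis only concerns a neighbourhood of one point.

\begin{definition}
The set $X$ is curved if, near one of its points, it coincides with a $C^2$ submanifold of dimension $k\geq2$ whose second fundamental form at that point is not zero.
\end{definition}

Every compact $C^2$ submanifold without boundary and of dimension at least two is curved, as one sees at a point of maximal distance from the origin. In particular, $S^{d-1}$ is curved for $d\geq3$.

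\begin{theorem}\label{thm:shallow}
Let $X$ be curved.

(i) The Barron space $\F_1(X)$ contains an RKHS with a continuous kernel which is not contained in $\LL^p(\pi)$ for any $p>1$, any $L\geq1$ and any $\pi\in\PP(\Omega_L)$.

(ii) For all sufficiently small $\varepsilon>0$ and every compact $Y\subseteq B$ with $d_H(X,Y)\leq\varepsilon$,
\[
\Gamma_1(Y)\geq c\,\frac{\sqrt{\log(1/\varepsilon)}}{\log\log(1/\varepsilon)}.
\]

(iii) Every finite-dimensional normed space embeds in $\F_1(X)$, with uniformly bounded distortion.
\end{theorem}

The idea is as follows. A density on the weights which oscillates at a single high frequency produces a network concentrated near one point of the data space. A product of $m$ non-negative oscillating densities is again a density. Its expansion contains the $m$ oscillations that we want, together with cross terms at sums of their frequencies. The cross terms produce networks concentrated near affine combinations of the original $m$ points. Curvature lets us keep all these combinations off $X$.

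\subsection{Choice of Frequencies}
Choose orthonormal coordinates in which, near the origin, $X$ is the graph of a $C^2$ map $F:\R^k\to\R^{d-k}$ with $F(0)=0$ and $\partial_1^2F_1(0)\neq0$. For the curves of Section~\ref{sec:curves} we take
\[
\gamma_s(z)=\big(se_1+ze_2,\ F(se_1+ze_2)\big).
\]
We fix $s_0$ so small that these curves lie in a compact part of the graph neighbourhood, that $|\gamma_s|\leq\frac12$, and that $|\partial_1^2F_1(se_1)|\geq c$ for $0\leq s\leq s_0$.

From now on we write $x=(y,z)$, where $z=x_2$ and $y\in\R^{d-1}$ collects the other coordinates. Put $x^i=\gamma_i(0)=(y_i,0)$. Throughout this section $m$ is sufficiently large, and
\begin{equation}\label{eq:parameters}
R=m^4,\qquad\delta=R^{-4m},\qquad\lambda_i=\delta^{-3/2}R^i\quad(1\leq i\leq m).
\end{equation}

\begin{lemma}\label{lem:frequencies}
Let $\ell\in\mathbb{Z}^m\setminus\{0\}$ with $|\ell_i|<m$ for all $i$, and put
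\[
\tau_\ell=\sum_i\ell_i\lambda_i,\qquad y_\ell=\frac1{\tau_\ell}\sum_i\ell_i\lambda_iy_i.
\]
Then $\delta^{-3/2}\leq|\tau_\ell|\leq\delta^{-2}$ and $|y_\ell|\leq1$. If $\ell$ has at least two non-zero entries, then
\[
\mathrm{dist}\big((y_\ell,0),X\big)\geq R^{-m-1}.
\]
\end{lemma}
\textit{Proof.} Let $i$ be the largest index with $\ell_i\neq0$. The lower terms contribute at most $m\lambda_i/(R-1)$ to $|\tau_\ell|$. Hence $\lambda_i/2\leq|\tau_\ell|\leq2m\lambda_i$, which gives the bounds on $\tau_\ell$. If there is no other non-zero entry, then $y_\ell=y_i$.

Otherwise, let $r$ be the second largest index with $\ell_r\neq0$, and put $\theta=\ell_r\lambda_r/\tau_\ell$. Then $R^{-m}\leq|\theta|\leq2m^{-3}$ and
\begin{equation}\label{eq:displacement}
(y_\ell,0)=x^i+\theta\big(x^r-x^i+O(m^{-3})\big).
\end{equation}
In particular $|y_\ell|\leq1$. The function $\Psi(x)=x_{k+1}-F_1(x_1,\dots,x_k)$ vanishes on $X$ in the graph neighbourhood. By Taylor's theorem,
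\[
|\nabla\Psi(x^i)\cdot(x^r-x^i)|=|F_1(s_re_1)-F_1(s_ie_1)-\partial_1F_1(s_ie_1)(s_r-s_i)|\geq cm^{-2}.
\]
Expanding $\Psi$ at $x^i$ and using \eqref{eq:displacement}, we find
\[
|\Psi(y_\ell,0)|\geq|\theta|\big(cm^{-2}-Cm^{-3}\big)-C\theta^2\geq cm^{-2}R^{-m}.
\]
The function $\Psi$ is Lipschitz, and the graph neighbourhood contains a ball of fixed radius around $(y_\ell,0)$. So the distance to $X$ is at least $cm^{-2}R^{-m}\geq R^{-m-1}$. \qed

\subsection{Wave Packets}
Fix a non-negative Schwartz function $\chi$ on $\R^{d-1}\times\R$ with integral one, such that $\hat\chi$ is supported in the unit ball. It is real analytic, and hence positive almost everywhere. Put $\chi_\delta=\delta^{-d}\chi(\cdot/\delta)$. For a bounded function $Q(u,t)$, define the network
\begin{equation}
f[Q](y,z)=\iint\sigma(z-u\cdot y-t)\,Q(u,t)\,\chi_\delta(u,t)\,du\,dt.
\end{equation}
By the homogeneity of $\sigma$,
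\begin{equation}\label{eq:mass}
\|f[Q]\|_{\F_1(B)}\leq C\iint(1+|u|^2+t^2)\,|Q|\,\chi_\delta\,du\,dt.
\end{equation}
For complex functions, norm estimates refer to the real and imaginary parts.

\begin{lemma}\label{lem:packet}
Let $\delta^{-3/2}\leq|\tau|\leq\delta^{-2}$, let $|y'|\leq1$, and let $f=f[e^{\ii\tau(t+u\cdot y')}]$.

(i) The function $f$ vanishes where $|y-y'|>4\delta^{1/2}$.

(ii) For every multi-index $\alpha$ and all integers $\beta,N\geq0$,
\[
|\partial_y^\alpha\partial_z^\beta f(y,z)|\leq C_{\alpha,\beta,N}\,\delta^{-1}|\tau|^{\beta-2}(\delta|\tau|)^{|\alpha|}(1+|z|/\delta)^{-N}.
\]

(iii) If $Y\subseteq B$ is compact and $\mathrm{dist}((y',0),Y)>6\delta^{1/2}$, then $\|f\|_{\F_1(Y)}\leq C\delta$.
\end{lemma}
\textit{Proof.} For fixed $y$, let $D_y$ be the density of the push-forward of $e^{\ii\tau(t+u\cdot y')}\chi_\delta$ under $(u,t)\mapsto t+u\cdot y$. Then $f(y,\cdot)=\sigma*D_y$, and
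\[
\hat D_y(\omega)=\hat\chi\big(\delta(\omega y-\tau y'),\ \delta(\omega-\tau)\big).
\]
This function is smooth and has compact support away from $\omega=0$. So $D_y$ is the second derivative of a Schwartz function, and integration by parts identifies that function with $\sigma*D_y$. With the substitution $\omega=\tau+s/\delta$, Fourier inversion gives
\begin{equation}\label{eq:packet}
f(y,z)=-\frac{e^{\ii\tau z}}{2\pi\delta}\int_{-1}^1\omega^{-2}\,\hat\chi\big(\delta\omega(y-y')+sy',\ s\big)\,e^{\ii sz/\delta}\,ds.
\end{equation}
In this integral $|\tau|/2\leq|\omega|\leq2|\tau|$.

(i) The integrand vanishes unless $\delta|\omega||y-y'|\leq2$, which implies $|y-y'|\leq4\delta^{1/2}$.

(ii) A derivative in $z$ multiplies the integrand by $\ii\omega$. A derivative in $y$ multiplies it by $\delta\omega$ and differentiates $\hat\chi$. This proves the case $N=0$. Differentiating the resulting amplitude in $s$ does not increase its order of magnitude, since $d\omega/ds=\delta^{-1}\leq|\omega|$ and $|y|\leq2$ on the support. The general case follows from $N$ integrations by parts.

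(iii) Fix a smooth function $\zeta$ which is zero on $[-1,1]$ and one outside $[-2,2]$. By (i), every point of $Y$ at which $f\neq0$ has $|z|>2\delta^{1/2}$. So $f$ agrees on $Y$ with the Schwartz function $\tilde f=\zeta(z/\delta^{1/2})f$. By (i) and (ii), its derivatives of order at most $d+3$ have $L^1$-norm at most
\[
C_N\,\delta^{-1-2(d+3)}\int_{|z|\geq\delta^{1/2}}(1+|z|/\delta)^{-N}dz\leq C_N\,\delta^{-2(d+3)+(N-1)/2}.
\]
Take $N=4d+15$ and apply \eqref{eq:smooth} to $\tilde f$. \qed

\subsection{Riesz Products of Neurons}
Let $K(s)=\sum_{|l|<m}(1-|l|/m)e^{\ii ls}$ be the Fej\'er kernel. It is non-negative, and $K(s)\geq4m/\pi^2$ for $|s|\leq\pi/m$. Define
\begin{equation}\label{eq:fij}
\psi_j(s)=K(s-2\pi j/m)-1,\qquad f_{ij}=f\big[\psi_j(\lambda_i(t+u\cdot y_i))\big].
\end{equation}
Choose smooth $2\pi$-periodic functions $0\leq b_j\leq1$ with $|b_j'|\leq Cm$ and $|b_j''|\leq Cm^2$. We require that, modulo $2\pi$, $b_j$ is supported in $|s-2\pi j/m|<\pi/m$ and equals one on the middle half of this interval. Fix a smooth $0\leq\kappa\leq1$ which equals one on $[-1,1]$ and is supported in $[-2,2]$. Define
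\begin{equation}\label{eq:rhoij}
P_{ij}(z)=b_j(\lambda_iz)\,\kappa(z/\delta),\qquad\rho_{ij}=\rho_i[P_{ij}].
\end{equation}

\begin{lemma}\label{lem:riesz}
Let $Y\subseteq B$ be compact with $d_H(X,Y)\leq\delta^4$. Then the functions $f_{ij}$ and the measures $\tilde\rho_{ij}$ form a block system on $Y$ of size $m$ and depth $1$, whose constant is independent of $m$ and $Y$.
\end{lemma}
\textit{Proof.} We verify the three conditions in turn.

\emph{Condition \eqref{B1}.} By splitting the coefficients into positive and negative parts and rescaling, we may assume that $c_{ij}\geq0$ and $\sum_jc_{ij}\leq1$ for every $i$. Since $\psi_j\geq-1$, the Riesz product
\[
Q(u,t)=\prod_{i=1}^m\Big(1+\sum_jc_{ij}\,\psi_j\big(\lambda_i(t+u\cdot y_i)\big)\Big)
\]
is non-negative. Each factor is a trigonometric polynomial in $\lambda_i(t+u\cdot y_i)$ of degree less than $m$, with constant term one and all coefficients of modulus at most one. In the notation of Lemma~\ref{lem:frequencies},
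\[
Q=1+\sum_{\ell\neq0}q_\ell e_\ell,\qquad e_\ell=e^{\ii\tau_\ell(t+u\cdot y_\ell)},\qquad|q_\ell|\leq1,
\]
with fewer than $(2m)^m$ terms. The Fourier transform of $(1+|u|^2+t^2)\chi_\delta$ is supported in the ball of radius $\delta^{-1}$, while $|\tau_\ell|>\delta^{-1}$. As $|Q|=Q$, only the constant term contributes to the integral in \eqref{eq:mass}. Hence $\|f[Q]\|_{\F_1(B)}\leq C$, and likewise $\|f[1]\|_{\F_1(B)}\leq C$.

The terms for which $\ell$ has exactly one non-zero entry produce the networks $\sum c_{ij}f_{ij}$. Therefore
\[
\sum_{i,j}c_{ij}f_{ij}=f[Q]-f[1]-{\sum_\ell}'q_\ell f[e_\ell],
\]
where the last sum runs over those $\ell$ with at least two non-zero entries. For these, Lemma~\ref{lem:frequencies} gives
\[
\mathrm{dist}\big((y_\ell,0),Y\big)\geq R^{-m-1}-\delta^4>6\delta^{1/2}.
\]
By Lemma~\ref{lem:packet}(iii), the last sum has norm at most $C(2m)^m\delta\leq C$ in $\F_1(Y)$. This proves \eqref{B1}. If only one coefficient is non-zero, there are no cross terms. So $\|f_{ij}\|_{\F_1(B)}\leq C$, and the $f_{ij}$ are uniformly Lipschitz on $B$.

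\emph{Condition \eqref{B2}.} For fixed $i$, the $P_{ij}$ have disjoint supports and are bounded by one. Lemma~\ref{lem:curves}, applied to $\sum_jc_{ij}P_{ij}$ for each $i$, proves \eqref{B2} for the measures $\rho_{ij}$. Moreover,
\[
\|\rho_{ij}\|\leq\|P_{ij}''\|_{L^1}\leq C\delta(m\lambda_m)^2\leq C\delta^{-3}.
\]
By \eqref{eq:move}, passing to $\tilde\rho_{ij}$ changes each dual network by $O(\delta)$. Since $m\delta\leq1$, \eqref{B2} is preserved.

\emph{Condition \eqref{B3}.} By Lemma~\ref{lem:packet}(i), $f_{ij}$ vanishes unless $|x_1-s_i|\leq4\delta^{1/2}$. The measure $\tilde\rho_{i'j'}$ is supported where $|x_1-s_{i'}|\leq\delta^4$. For $i\neq i'$ these sets are disjoint, so the integral is zero.

It remains to bound the diagonal terms from below. The function $f_{ij}$ is a combination of fewer than $2m$ wave packets $f$ with $y'=y_i$ and $|\tau|\leq m\lambda_m$, with coefficients of modulus at most one. For each of them, Lemma~\ref{lem:packet}(ii) shows that $\partial_yf$, $\partial_y^2f$ and $\partial_y\partial_zf$ are $O(1)$, and that $\partial_y\partial_z^2f=O(|\tau|)$. For $|z|\leq2\delta$, the $y$-component of $\gamma_i(z)$ is $y_i+O(\delta)$. The chain rule gives
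\[
(f\circ\gamma_i)''(z)=\partial_z^2f(\gamma_i(z))+O(1)=\partial_z^2f(y_i,z)+O(\delta|\tau|).
\]
We sum over the packets and use \eqref{eq:parts}. As $\delta^2\lambda_m=R^{-m}$, we obtain
\begin{equation}\label{eq:diagonal}
\int f_{ij}\,d\rho_{ij}=\int P_{ij}(z)\,\partial_z^2f_{ij}(y_i,z)\,dz+O(m^2R^{-m}).
\end{equation}

Let $\nu_i$ be the density of $t+u\cdot y_i$ when $(u,t)$ has density $\chi$. Since $\hat\nu_i(\omega)=\hat\chi(\omega y_i,\omega)$, both $\nu_i$ and $\nu_i'$ are uniformly bounded. Also, $\int\kappa\nu_i\geq\iint_{|u|+|t|\leq1}\chi>0$. From $\sigma''=\delta_0$ and \eqref{eq:fij} we get
\[
\partial_z^2f_{ij}(y_i,z)=\psi_j(\lambda_iz)\,\delta^{-1}\nu_i(z/\delta).
\]
So the integral on the right of \eqref{eq:diagonal} equals
\[
\int(b_j\psi_j)(\lambda_i\delta s)\,\kappa(s)\nu_i(s)\,ds=\Big(\frac1{2\pi}\int_0^{2\pi}b_j\psi_j\Big)\int\kappa\nu_i+O\Big(\frac1{\lambda_i\delta}\Big).
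\]
Here we integrated by parts once. The periodic function $b_j\psi_j$ minus its mean has a uniformly bounded antiderivative, because $\int_0^{2\pi}|\psi_j|\leq4\pi$. On the support of $b_j$ we have $\psi_j\geq m/5$, so the mean of $b_j\psi_j$ is at least $\frac1{10}$. All error terms tend to zero as $m\to\infty$, and hence $\int f_{ij}\,d\rho_{ij}\geq c$. By \eqref{eq:move}, passing to $\tilde\rho_{ij}$ changes this integral by $O(\delta)$. \qed

\textit{Proof of Theorem~\ref{thm:shallow}.} For $Y=X$, Lemma~\ref{lem:riesz} applies to every large $m$. So (i) and (iii) follow from Corollary~\ref{cor:infinite}. For (ii), take the largest $m$ with $\delta^4=m^{-64m}\geq\varepsilon$. Then $m$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and Theorem~\ref{thm:block} with $p=2$ gives the bound. \qed

Part (iii) implies that $\F_1(X)$ has no finite cotype. Spaces of measures have cotype $2$ \citep[Chapter 11]{djt1995}. Hence the Barron norm on a curved set is not even equivalent to the total variation of any linear transform of $f$.

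\section{Deep Networks}\label{sec:deep}
A neuron in a second hidden layer can bend its kink, and so it can reach a prescribed position in every block at once. No cross terms arise. As a result, curvature is no longer needed, and a polynomial resolution in $m$ replaces the resolution $m^{-64m}$ of the previous section.

\begin{theorem}\label{thm:deep}
Let $X$ contain a two-dimensional $C^2$ submanifold, for example $X=[0,1]^d$ with $d\geq2$.

(i) The space $\F_2(X)$ contains an RKHS with a continuous kernel which is not contained in $\LL^p(\pi)$ for any $p>1$, any $L\geq1$ and any $\pi\in\PP(\Omega_L)$.

(ii) For all sufficiently small $\varepsilon>0$, every compact $Y\subseteq B$ with $d_H(X,Y)\leq\varepsilon$ and every $L\geq2$,
\[
\Gamma_L(Y)\geq c\,\varepsilon^{-1/8}\big/\sqrt{\log(1/\varepsilon)}.
\]

(iii) For every large $n$, there is a set $Y\subseteq X$ of at most $n$ points with $\Gamma_L(Y)\geq c\,n^{1/4}/\sqrt{\log n}$ for all $L\geq2$.
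\end{theorem}
\textit{Proof.} We use the coordinates and curves of Section~\ref{sec:curves}. Let $m$ be large and $\Delta=s_0m^{-3}$. The tent functions $\phi_i(x_1)=\sigma(1-2m|x_1-s_i|/s_0)$ are non-zero on disjoint intervals. Each is a combination of three shallow neurons and has $\F_1(B)$-norm at most $Cm$. Define
\[
f_{ij}(x)=\sigma\big(x_2-j\Delta\,\phi_i(x_1)\big)-\sigma(x_2),\qquad0\leq j\leq m,
\]
so that $f_{i0}=0$. For any choice of indices $j(i)\in\{0,\dots,m\}$,
\[
\sum_if_{i,j(i)}=\sigma\Big(x_2-\Delta\sum_ij(i)\,\phi_i(x_1)\Big)-\sigma(x_2).
\]
The argument of the first $\sigma$ has $\F_1(B)$-norm at most $C(1+\Delta m^3)\leq C$. So the sum has $\F_2(B)$-norm at most $C$. A non-negative array whose rows have sum at most one is a convex combination of zero-one arrays with at most one non-zero entry per row. This proves \eqref{B1} at depth $2$ on every subset of $B$. It also shows that the $f_{ij}$ are uniformly Lipschitz.

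For $1\leq j\leq m$, put $P_j(z)=\sigma(1-|z/\Delta-j|)$ and $\rho_{ij}=\rho_i[P_j]$. As $\sum_jP_j\leq1$, Lemma~\ref{lem:curves} gives \eqref{B2}. We have $(f_{ij}\circ\gamma_i)''=\delta_{j\Delta}-\delta_0$, so \eqref{eq:parts} gives $\int f_{ij}\,d\rho_{ij}=1$. Finally, $f_{ij}$ vanishes where $|x_1-s_i|\geq s_0/(2m)$, and in particular on the other curves. This proves \eqref{B3}.

We now have block systems on $X$ of every large size with a common constant, so (i) follows from Corollary~\ref{cor:infinite}. The measures are supported on the $m(m+2)$ points $\gamma_i(j\Delta)$ with $0\leq j\leq m+1$. Theorem~\ref{thm:block} on this finite set proves (iii), because the unit ball of $\F_2$ lies in that of $\F_L$.

For (ii), take $m=\lfloor\varepsilon^{-1/4}\rfloor$. Since $\|\rho_{ij}\|=4/\Delta$, \eqref{eq:move} shows that passing to $\tilde\rho_{ij}$ changes each dual network and each diagonal integral by $O(1/m)$. The integrals with $i\neq i'$ remain zero, as $\varepsilon<s_0/(2m)$. So we obtain a block system on $Y$, and Theorem~\ref{thm:block} applies. \qed

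Together, Theorems~\ref{thm:upper}, \ref{thm:shallow} and~\ref{thm:deep} give the estimates \eqref{eq:intro}.

\begin{corollary}
Let $X$ be curved and $\vartheta>0$. Let $Y\subseteq X$ consist of $n$ points with $d_H(X,Y)\leq n^{-\vartheta}$. If $n$ is large, then
\[
c\,\frac{\sqrt{\log n}}{\log\log n}\leq\Gamma_1(Y)\leq C\sqrt{\log n},\qquad\Gamma_L(Y)\geq c\,\frac{n^{\vartheta/8}}{\sqrt{\log n}}\quad(L\geq2),
\]
where the constants may also depend on $\vartheta$.
\end{corollary}

For independent uniform samples from a compact $k$-dimensional manifold, the hypothesis holds for any $\vartheta<1/k$, with probability tending to one.

\section{Conclusion and Discussion}
A Barron space is the union of its random feature spaces, but these spaces do not exhaust the kernel methods inside it. On curved data, it contains an entire RKHS for which the features have to depend on the target. The union formula \eqref{eq:union} is the same for every $p$, yet this symmetry is lost for whole kernel spaces. By Remark~\ref{rem:p1}, our RKHS lies in a single $\LL^1(\pi)$, while it lies in no $\LL^p(\pi)$ with $p>1$.

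The size of the effect depends on the architecture. On a sphere of fixed dimension at least two, the gap is bounded for shallow networks without biases. With biases it grows like $(\log n)^{1/2+o(1)}$, and with a second hidden layer it grows at least like a power of $n$. In the last two cases, the mechanism is that the same neurons serve many parts of the target at no additional cost.

These results compare representation norms, and we make no claim about training algorithms. The kernels are constructed for the purpose and are not among the standard ones. We have not removed the factor $\log\log n$ in the shallow case, and we do not claim that the exponents in Theorem~\ref{thm:deep} are optimal.

One natural case remains open, namely a single hidden layer on a convex body of fixed dimension $d\geq2$. Theorem~\ref{thm:upper} bounds the gap on $n$ points by $C\sqrt{\log n}$ there as well. However, some cross terms of the Riesz product now fall inside the data set, so our lower bound does not apply. A positive answer would be an analogue for dual networks of the theorem of \citet{bourgain1984} on the disc algebra.

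\end{document}
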